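# Kernel Normalized Cut: Regularity and Singularities of the Limit Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed kernel, the empirical normalized cut converges to a population-level normalized cut. We study the shape of this limit for positive, strictly positive definite kernels, in regions of $\mathbb R^m$ where the density is bounded below, and away from points where three or more clusters meet. In the plane, the boundaries of optimal clusters have no singularities if the kernel is $C^2$. For analytic kernels, the singular set has dimension at most $m-3$, and in $\mathbb R^3$ every singularity is of type $A_j$, $D_j$, $E_6$, $E_7$ or $E_8$. These results are sharp: with the Gaussian kernel, every sign-changing real form of these types occurs in the unique optimal two-way cut of some smooth positive density. For every $m\ge3$, a volume condition characterizes the isolated analytic singularities that can occur. Finally, for analytic kernels and every dimension, singularities are absent for an open dense set of positive densities. For those densities, empirical two-way boundaries converge smoothly along subsequences.

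## 1. Introduction

The normalized cut (Ncut) of Shi & Malik (2000) is a basic criterion for clustering and image segmentation. Its statistical theory, like that of spectral clustering (von Luxburg et al., 2008), asks whether the clusters of a sample approach a meaningful partition of the data space. For a fixed kernel, Terada & Yamamoto (2019) identified the limit as a minimizer of the population-level Ncut over all measurable partitions. Two questions remain:

- Are the limit clusters separated by smooth surfaces, and if not, how can smoothness fail?
- Does the boundary computed from a sample converge as a surface?

When the bandwidth tends to zero, balanced cuts converge to isoperimetric problems (García Trillos et al., 2016; Müller & Penrose, 2020). The first question then belongs to minimal surface theory, where singular sets have codimension at least eight and this is sharp (Bombieri et al., 1969; Federer, 1970). Smoothness of the limit is among the hypotheses under which García Trillos et al. (2022) obtain convergence rates for the cuts.

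With a fixed bounded kernel, that theory does not apply. The objective is continuous in $L^1$, so an arbitrarily rough boundary can have almost the same cost as a smooth one. Optimal boundaries lie in zero sets of smooth functions, but every closed set is such a zero set. Even with the Gaussian kernel, stationary partitions of the plane can have crossing boundaries.

We develop a regularity theory for the fixed-kernel problem, under the assumptions of Section 2. Our first contribution concerns the interfaces between pairs of clusters. They have no singular points for $C^2$ kernels in the plane. For analytic kernels, their singular set has codimension at least three (Theorem 6), and in three dimensions it consists of isolated points with the ADE normal forms (Theorem 7). The density need only be bounded below.

Our second contribution is a converse for the Gaussian kernel and two clusters (Theorem 8 and Corollary 9). Let $m\ge3$, and let $F$ be a sign-changing analytic germ that vanishes at an isolated critical point. Then $F$ describes a singularity of some optimal cut exactly when $\{|F|\le t\}$ locally has volume $O(t)$. Thus neither the codimension nor the ADE list can be improved.

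Our third contribution is generic smoothness of the interfaces for analytic kernels, in every dimension and for every number of clusters (Theorem 10). For two clusters and generic densities, this answers the second question (Corollary 11).

The closest earlier results concern other nonlocal energies. Minimizers of the fractional perimeter are smooth outside codimension three (Caffarelli et al., 2010; Savin & Valdinoci, 2013), by arguments that use a singular, scale-invariant kernel. Cinti et al. (2019) prove perimeter bounds for translation-invariant energies, including some with integrable kernels. For Gaussian noise stability, Heilman & Tarter (2021) obtain smoothness outside codimension two. We know of no earlier sharp dimension bound or classification of singularities for bounded smooth kernels.

Several ideas come from elsewhere. Our margin inequality applies to sets the re-centering computation behind Hartigan's method (Telgarsky & Vattani, 2010). Minimality was used to exclude planar crossings in free boundary problems by Monneau & Weiss (2007) and Chanillo et al. (2008). The connection between integrability conditions and ADE or rational singularities is well known in algebraic geometry (Durfee, 1979; Aizenbud & Avni, 2016). Generic regularity for area minimizers goes back to Hardt & Simon (1985), although our proof is closer to the finite-dimensional reduction of Smale (1965).

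Section 2 fixes notation, and Section 3 proves the regularity theorems. Section 4 gives the converse, and Section 5 treats generic densities and samples. The two longer proofs are in the supplementary material at the end.

## 2. Preliminaries

We make the following general assumption. The set $O\subset\mathbb R^m$ is open and connected, and $k:O\times O\to(0,\infty)$ is symmetric, continuous and strictly positive definite. The distribution $\mathbb P$ is carried by a compact set $\mathcal X\subset O$, and its support has at least $M\ge2$ points. Scaling $\mathbb P$ does not change Ncut, so we also allow finite measures.

Statements about boundaries concern an open set $\Omega$ of $\mathbb R^m$, contained in $\mathcal X$, on which $\mathbb P$ dominates a positive multiple of Lebesgue measure $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $O$. Put $\psi(x)=k(x,\cdot)$ and let $d=\int\psi\,d\mathbb P$ be the degree function. Write $\operatorname{vol}(S)=\int_Sd\,d\mathbb P$ and $K\xi=\int k(\cdot,y)\xi(y)\,dy$. For smooth $k$ and $f\in\mathcal H$,

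$$|\partial^\alpha f(x)|\le\|f\|\,\{\partial_x^\alpha\partial_y^\alpha k(x,y)|_{y=x}\}^{1/2}$$

(Steinwart & Christmann, 2008, Section 4.3). Hence convergence in $\mathcal H$ implies locally uniform convergence of all derivatives. If $k$ is real analytic, the same bound shows that every $f\in\mathcal H$ is analytic.

For a partition $\mathscr P=(W_1,\dots,W_M)$ into sets of positive measure, define the moments, volumes and centroids by

$$\zeta_a=\int_{W_a}\psi\,d\mathbb P,\qquad V_a=\langle\zeta_a,d\rangle=\operatorname{vol}(W_a),\qquad \mu_a=\zeta_a/V_a.$$

The objective is

$$\operatorname{Ncut}(\mathscr P\mid\mathbb P)=\sum_a\frac1{V_a}\int_{W_a}\int_{\mathcal X\setminus W_a}k\,d\mathbb P\,d\mathbb P=M-\operatorname{As}(\mathscr P),\qquad \operatorname{As}(\mathscr P):=\sum_a\frac{\|\zeta_a\|^2}{V_a}.$$

A partition is *optimal* if it is a global minimizer. For any codebook $\boldsymbol\mu\in\mathcal H^M$, define the scores, decision functions and open cells by

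$$g_a=2\mu_a-\|\mu_a\|^2d,\qquad f_{ab}=g_a-g_b,\qquad U_a=\{x:f_{ab}(x)>0\text{ for all }b\ne a\}.$$

Expanding squares gives, for every partition and every codebook,

$$\operatorname{As}(\mathscr P)=\sum_a\int_{W_a}g_a\,d\mathbb P+\sum_aV_a\|\zeta_a/V_a-\mu_a\|^2.\tag{1}$$

Null cells may be allowed in (1), and they contribute zero. This identity is the equivalence with weighted kernel $k$-means found by Dhillon et al. (2007) and, for populations, by Terada & Yamamoto (2019).

**Lemma 1.** *Optimal partitions exist, and each has pairwise distinct centroids. Their codebooks of centroids are exactly the maximizers of $A(\boldsymbol\mu\mid\mathbb P)=\int\max_ag_a\,d\mathbb P$.*

*Proof.* Allow null cells for the moment, and give them the centroid $0$. By (1), $\operatorname{As}(\mathscr P)$ is at most the value of $A$ at its centroids. Conversely, $A(\boldsymbol\mu\mid\mathbb P)$ is at most $\operatorname{As}$ of a partition that assigns each point to a largest score. All centroids lie in the closed convex hull of $\{s\psi(x):x\in\mathcal X,\ 0\le s\le1/\min_{\mathcal X}d\}$, which is compact. So both maxima are attained, and they agree.

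Suppose that a maximizing partition has a null cell or two equal centroids. After merging, which preserves $\operatorname{As}$, it has at most $M-1$ non-null cells. The map $\psi/d$ is injective, so on one of these cells it is not almost surely constant. Splitting that cell by a hyperplane in $\mathcal H$ gives two different centroids, which increases $\operatorname{As}$ by (1). This is a contradiction.

Finally, at a maximizer of $A$ the last sum in (1) must vanish, so its entries are centroids. □

From now on, the scores of a partition are those of its centroids. Each $f_{ab}$ is then an integral of $k(\cdot,y)$ against a finite signed measure on $\mathcal X$, so it is as smooth as $k$.

## 3. Regularity of the population-level normalized cut

### 3.1. A linear margin bound

The fast rates of Levrard (2015) and Terada & Yamamoto (2019) assume that the mass near the cluster boundaries grows at most linearly, with a small constant. Linear growth with some constant follows from optimality alone.

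**Proposition 2.** *For an optimal partition, all $a\ne b$ and all $t\ge0$,*

$$\operatorname{vol}\{x\in W_a:f_{ab}(x)\le t\,d(x)\}\le\frac{4(V_a+V_b)}{\|\mu_a-\mu_b\|^2}\,t.\tag{2}$$

*In particular, $W_a=U_a$ up to a $\mathbb P$-null set.*

*Proof.* Take $S\subset W_a$ with $v=\operatorname{vol}(S)>0$, and put $\sigma=v^{-1}\int_S\psi\,d\mathbb P$. Moving $S$ to $W_b$ shifts the centroid of $W_b$ by $v(\sigma-\mu_b)/(V_b+v)$. Apply (1) to the new partition and the old codebook. Optimality gives

$$\frac{v^2}{V_b+v}\|\sigma-\mu_b\|^2\le\int_Sf_{ab}\,d\mathbb P=v\big(\|\sigma-\mu_b\|^2-\|\sigma-\mu_a\|^2\big).$$

The right side is therefore nonnegative, which implies $\|\sigma-\mu_b\|\ge\|\mu_a-\mu_b\|/2$. If $S$ is the set in (2), the integral is at most $tv$. Since $v\le V_a$, (2) follows. Taking $t=0$ gives the last claim. □

Let $\partial\mathscr P$ be the set of points of $\Omega$ that lie in at least two of the closures $\overline U_a$. Such a point is an *interface point* if it lies in exactly two, and a *junction* otherwise. There are no junctions when $M=2$.

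**Corollary 3.** *If $k$ is Lipschitz on $\mathcal X\times\mathcal X$, the boundary of an optimal partition has locally finite $(m-1)$-dimensional Hausdorff measure in $\Omega$.*

*Proof.* Let $x\in U_a\cap\mathcal X$ be within distance $r$ of $x_0\in\partial\mathscr P$. Then $x_0\in\overline U_b$ for some $b\ne a$, so $f_{ab}(x_0)\le0$ and $f_{ab}(x)\le Cr$. By (2), the $r$-neighborhood of $\partial\mathscr P$ has Lebesgue measure $O(r)$ in $\Omega$. A maximal packing then covers any compact part of $\partial\mathscr P$ by $O(r^{1-m})$ balls of radius $2r$. □

We also need consistency in the following form.

**Lemma 4.** *Let $\mathbb P_n\to\mathbb P$ weakly on $\mathcal X$, and let $\boldsymbol\zeta^n$ be the moment vector of an optimal partition for $\mathbb P_n$. Then a subsequence converges in $\mathcal H^M$ to the moment vector of an optimal partition for $\mathbb P$. The decision functions converge in $\mathcal H$ along it.*

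*Proof.* Since $k$ is continuous, weak convergence of measures implies convergence in $\mathcal H$ of their integrals of $\psi$. Thus the degree functions converge, and the codebooks stay in a compact set. Pass to a convergent subsequence of codebooks. The function $A$ is jointly continuous, so the limit is optimal by Lemma 1.

Let $G(x)$ be the gap between the two largest limiting scores. Proposition 2 gives $\mathbb P(G=0)=0$, so $\mathbb P_n|_{U_a}\to\mathbb P|_{U_a}$ weakly. The scores converge uniformly, so for every $t>0$,

$$\limsup_n\mathbb P_n(W_a^n\triangle U_a)\le\mathbb P(G\le t).$$

Letting $t\downarrow0$ proves convergence of the moments. □

### 3.2. The size of the singular set

Call a function $f$ *thin* at a point if some neighborhood $B$ of the point satisfies

$$|\{x\in B:|f(x)|\le t\}|\le Ct\qquad(t>0).$$

Thinness is preserved by $C^1$ changes of coordinates and by multiplication by nonvanishing continuous functions. A *critical zero* of $f$ is a point where $f=0$ and $\nabla f=0$.

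Near an interface point $x_0\in\overline U_a\cap\overline U_b$, almost every point lies in $U_a\cup U_b$. Hence $f_{ab}$ is thin at $x_0$, by (2) for the pairs $(a,b)$ and $(b,a)$. Moreover, $\partial\mathscr P$ is locally the set of points in every neighborhood of which $f_{ab}$ takes both signs. We call $x_0$ *singular* if $\nabla f_{ab}(x_0)=0$. Near every other interface point, the boundary is a hypersurface as smooth as $k$.

For weights $w\in(0,\infty)^m$, put $|w|=\sum_iw_i$ and $D_tx=(t^{w_i}x_i)_i$. A polynomial $f_0$, possibly zero, is *$w$-homogeneous* if $f_0\circ D_t=tf_0$ for all $t>0$.

**Lemma 5.** *Let $f_0$ be $w$-homogeneous.*

**(i)** *Suppose that $t^{-1}f\circ D_t\to f_0$ pointwise as $t\downarrow0$. Assume either that $|w|<1$, or that $|w|=1$ and $f_0$ has a zero $x_0\ne0$. In the second case, if $m>3$, assume also that $\nabla f_0(x_0)\ne0$. Then, for every neighborhood $B$ of $0$,*

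$$t^{-1}|\{|f|\le t\}\cap B|\to\infty\qquad(t\downarrow0).$$

**(ii)** *If $|w|>1$ and $f_0$ has no critical zero other than $0$, then $f_0$ is thin at $0$.*

*Proof.* (i) A change of variables and Fatou's lemma give

$$\liminf_{t\downarrow0}t^{-|w|}|\{|f|\le t\}\cap B|\ge|\{|f_0|<1\}|>0.$$

This settles the case $|w|<1$. For $|w|=1$ we show that the right side is infinite.

Take a closed ball $B'$ centered at $x_0$ that does not contain $0$. For small $s$ we have $|\{|f_0|<s\}\cap B'|\ge cs$. If $\nabla f_0(x_0)\ne0$, this follows from the implicit function theorem. Otherwise the curve $r\mapsto D_rx_0$ consists of critical zeros. The set then contains a tube of radius $c\sqrt s$ about an arc of this curve, whose volume is at least $cs^{(m-1)/2}\ge cs$.

Applying $D_{1/s}$ gives subsets of $\{|f_0|<1\}$ of measure at least $c$ that leave every bounded set as $s\downarrow0$. So $\{|f_0|<1\}$ has infinite measure.

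(ii) The compact shell $S=\{1/2\le\max_i|x_i|^{1/w_i}\le1\}$ contains no critical zero, so $|\{|f_0|\le s\}\cap S|\le Cs$ for all $s>0$. The shell $D_{2^{-j}}S$ therefore contributes at most $C2^{-j(|w|-1)}t$ to the measure of $\{|f_0|\le t\}$. Sum over $j\ge0$. □

We use the following facts about semianalytic sets (Łojasiewicz, 1965; Bierstone & Milman, 1988). They are stable under finite Boolean operations and closure. Any finite family of them admits a compatible, locally finite stratification into connected analytic manifolds, in which the frontier of each stratum is a union of strata of lower dimension.

**Theorem 6.** *Under the assumptions of Section 2, every optimal partition has the following properties in $\Omega$.*

**(i)** *If $m\le2$ and $k$ is $C^2$, no interface point is singular.*

**(ii)** *If $k$ is real analytic, the singular interface points form a semianalytic set of dimension at most $m-3$. The junctions form a set of dimension at most $m-2$.*

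*Proof.* (i) Suppose that $0$ is singular, and let $f_0$ be the quadratic part of $f=f_{ab}$. Apply Lemma 5(i) with all weights equal to $1/2$. For $m=1$ this contradicts thinness. For $m=2$ it forces $f_0$ to be definite. Then $f$ does not change sign near $0$, again a contradiction.

(ii) The singular set for the pair $(a,b)$ is

$$\Omega\cap\overline U_a\cap\overline U_b\cap\{\nabla f_{ab}=0\}\setminus\bigcup_{e\ne a,b}\overline U_e,$$

which is semianalytic in $\Omega$. By (i) we may assume $m\ge3$. If the set has dimension at least $m-2$, it contains an analytic manifold of dimension $m-2$. Choose local coordinates $(u,y)\in\mathbb R^2\times\mathbb R^{m-2}$ in which this manifold is $\{u=0\}$.

Each slice $f(\cdot,y)$ has a critical zero at $0$. If its Hessian were definite for some $y$, Taylor's formula in $u$ would show that $f$ does not change sign near $(0,y)$. This is impossible at an interface point. Hence Lemma 5(i) applies to every slice, with weights $(1/2,1/2)$. Fubini's theorem and Fatou's lemma now contradict the thinness of $f$.

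For the junctions, stratify $\Omega$ compatibly with the cells. Near a point of an $(m-1)$-dimensional stratum, each of its two sides lies in a single open stratum. So at most two cells accumulate there, and junctions lie in strata of dimension at most $m-2$. □

Optimality cannot be replaced by stationarity. Take the Gaussian kernel and the uniform distribution on $[-1,1]^2$. The partition by the sign of $x_1x_2$ has decision function proportional to $u(x_1)u(x_2)$, where $u$ is odd and positive on $(0,1]$. It is therefore a fixed point of the weighted kernel $k$-means iteration, and its boundary is a cross.

### 3.3. Classification in three dimensions

Say that $f$ has *type $F$* at $x_0$ if $f\circ\Phi=uF$ near $0$, where $\Phi$ is a $C^1$ local diffeomorphism with $\Phi(0)=x_0$ and $u$ is continuous and nonvanishing. Say that $f$ has *analytic type $F$* if $\Phi$ and $u$ can be taken analytic.

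**Theorem 7.** *Under the assumptions of Section 2, let $m=3$ and let $k$ be real analytic. The singular interface points of an optimal partition are locally finite in $\Omega$. At each of them, the decision function has one of the following analytic types, with signs for which the polynomial changes sign.*

| Type | Polynomial | $w_1+w_2+w_3-1$ |
|---|---|---|
| $A_j$, $j\ge1$ | $x^2\pm y^2\pm z^{j+1}$ | $1/(j+1)$ |
| $D_j$, $j\ge4$ | $x^2+y^2z\pm z^{j-1}$ | $1/(2j-2)$ |
| $E_6$ | $x^2+y^3\pm z^4$ | $1/12$ |
| $E_7$ | $x^2+y^3+yz^3$ | $1/18$ |
| $E_8$ | $x^2+y^3+z^5$ | $1/30$ |

The last column refers to the weights for which each polynomial is homogeneous. It is used in Section 4.

*Proof.* Local finiteness follows from Theorem 6(ii). Let $0$ be singular. The function $f=f_{ab}$ is analytic and thin at $0$, and it changes sign there. We distinguish cases by the rank of its Hessian, and use the analytic Morse lemma with parameters.

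*Rank 0.* The cubic part of $f$ is odd, so it has a nonzero real zero. Lemma 5(i) with $w=(1/3,1/3,1/3)$ excludes this case.

*Rank 3.* The Morse lemma gives $A_1$.

*Rank 2.* Up to sign, $f=x^2\pm y^2+h(z)$. If $h\equiv0$, then either $f$ does not change sign or there is a line of singular interface points. Both are impossible. Hence $h=\pm z^{j+1}$ after a change of $z$, which gives $A_j$.

*Rank 1.* Up to sign, $f=x^2+h(y,z)$, where $h$ vanishes to order at least three. Write $h_i$ for its homogeneous parts. If $h_3=0$, Lemma 5(i) with $w=(1/2,1/4,1/4)$ shows that $x^2+h_4$ has no nonzero zero. Then $h_4$ is positive definite and $f\ge0$ near $0$, a contradiction. So $h_3\ne0$, and it either has a simple real linear factor or is a cube.

In the first case, a linear change gives $h_3=z(y^2+\alpha z^2)$. Write $h(y,yv)=y^3G(y,v)$, so that $G(0,v)=v(1+\alpha v^2)$. By the implicit function theorem, $h$ vanishes on an analytic curve $z=yv(y)$ with $v(0)=0$. After taking $z-yv(y)$ as the new coordinate $z$, we have $h=zg$ with $g=y^2+\alpha z^2+\cdots$. The Morse lemma with parameter $z$ gives

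$$f=x^2+y^2z+zb(z),\qquad b(z)=O(z^2).$$

If $b\equiv0$, all nearby points $(0,0,z)$ with $z<0$ are singular interface points, which is impossible. Otherwise, multiplying $z$ and $y$ by suitable positive analytic functions of $z$ gives $D_j$.

In the second case, take $h_3=y^3$, and consider the coefficients of $z^4$, $yz^3$ and $z^5$ in $h$, in this order. Suppose that all three vanish. Then every monomial of $f$ has weight at least one for $w=(1/2,1/3,1/6)$. The part of weight one vanishes at $(1,-1,0)$, so Lemma 5(i) contradicts thinness.

Thus one of the three coefficients is nonzero. According to which is the first, $h$ is analytically equivalent to $y^3\pm z^4$, $y^3+yz^3$ or $y^3+z^5$. This is the classical recognition theorem for $E_6$, $E_7$ and $E_8$ (Arnold, 1972; Arnold et al., 1985, Part II). □

These are geometric singularities of the partition. Each polynomial has a nonzero quadratic part $H$, so blow-ups of its positive set converge to $\{H>0\}$. That set is centrally symmetric, and hence is not a half-space.

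## 4. Singularities produced by the Gaussian kernel

Section 3 used only one consequence of optimality. One might expect global optimality, or the rigidity of the Gaussian kernel, to impose further restrictions on isolated singularities. The next theorem shows that they do not.

Call an analytic germ $F$ at $0\in\mathbb R^m$ *admissible* if $F(0)=0$, the origin is an isolated critical point, and $F$ takes both signs in every neighborhood of $0$.

**Theorem 8.** *Let $m\ge3$ and $l\ge0$, and let $k(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^{m+l}$. Let $F$ be admissible and thin at $0\in\mathbb R^m$. There are a closed ball $\mathcal B\subset\mathbb R^m$ centered at $0$ and a strictly positive $C^\infty$ density on $\mathcal B\times\{x'\in\mathbb R^l:|x'|\le1\}$ with the following properties.*

**(i)** *The optimal two-way partition is unique, up to labels and null sets.*

**(ii)** *Its decision function is $f(x)\kappa(x')$ with $\kappa>0$. The origin is the only critical zero of $f$ in $\mathcal B$, and $f$ has type $F$ there.*

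*If $F$ has finite Milnor number, then $f$ can be given analytic type $F$.*

*Proof.* See Section A of the supplementary material. □

Rescaling the data gives the same result for any bandwidth. Say that $F$ *occurs* if it is the type of an interface point of an optimal two-way Gaussian-kernel cut, for some smooth positive density on a ball in $\mathbb R^m$.

**Corollary 9.** *Let $m\ge3$.*

**(i)** *An admissible germ occurs if and only if it is thin.*

**(ii)** *An admissible $w$-homogeneous polynomial occurs if and only if $|w|>1$. In particular, an admissible form of degree $q$ occurs if and only if $q<m$.*

**(iii)** *Every type in Theorem 7 occurs in $\mathbb R^3$, as an analytic type.*

**(iv)** *The bound $m-3$ in Theorem 6 is attained.*

*Proof.* Part (i) combines Proposition 2 and Theorem 8. An admissible $w$-homogeneous polynomial has a nonzero zero, and its only critical point is $0$. So (ii) follows from Lemma 5. The polynomials in Theorem 7 have $|w|>1$ and finite Milnor number, which gives (iii). For (iv), apply Theorem 8 to $x^2+y^2-z^2$ with $m-3$ additional coordinates. □

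## 5. Generic smoothness and the empirical boundary

Although singularities occur, an arbitrarily small smooth change of the density removes them. Let $\Omega$ be nonempty, bounded and open, with $\mathcal X=\overline\Omega\subset O$. Call a continuous function $p>0$ on $\mathcal X$ *good* if no decision function of any optimal $M$-way partition for $p\,dx|_\Omega$ has a critical zero in $\mathcal X$.

**Theorem 10.** *Let $k$ be real analytic and satisfy the general assumption, and let $m\ge1$ and $M\ge2$. The good functions form an open set in the uniform norm. For every continuous $p>0$ on $\mathcal X$, there is a finite-dimensional space $\Xi\subset C_c^\infty(\Omega)$ such that $p+\xi$ is good for Lebesgue-almost every sufficiently small $\xi\in\Xi$.*

*Proof.* See Section B of the supplementary material. □

Now let $M=2$, and let $\hat f_n$ be the decision function of an optimal partition for the empirical measure of $n$ independent observations from $\mathbb P$. Its sign is the nearest-centroid rule for new points.

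**Corollary 11.** *Under the general assumption, let $k$ be $C^\infty$. Almost surely, every subsequence of $(\hat f_n)$ has a further subsequence converging in $C^\infty_{\mathrm{loc}}(O)$ to the decision function $f$ of an optimal partition for $\mathbb P$. Let $T\subset O$ be compact and contain no critical zero of $f$. Then, for large $n$ in this subsequence, there are diffeomorphisms $\Phi_n$ of $O$, converging smoothly to the identity, with*

$$\operatorname{sign}\hat f_n\circ\Phi_n=\operatorname{sign}f\quad\text{on }T.$$

*For good densities one can take $T=\mathcal X$. For $m\le2$, one can take a neighborhood of any compact part of $\partial\mathscr P$.*

*Proof.* Empirical measures converge weakly almost surely, so Lemma 4 gives the first claim.

Put $e_n=\hat f_n-f$ and $f_s=f+se_n$ for $s\in[0,1]$. Choose a smooth cutoff $\rho$, compactly supported in $\{\nabla f\ne0\}$ and equal to one near $T\cap\{f=0\}$. Let $\Phi_n$ be the time-one flow of

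$$-\rho\,e_n\nabla f_s/|\nabla f_s|^2.$$

These fields tend smoothly to zero. On a fixed neighborhood of $T\cap\{f=0\}$, the value of $f_s$ is constant along the flow for large $n$, so $\hat f_n\circ\Phi_n=f$ there. On the rest of $T$, $|f|$ is bounded below, so the signs also agree. The last two claims follow from the definition of a good density and from Theorem 6(i). □

## 6. Conclusions

The limit of the kernel Ncut has a regularity theory of its own, and its critical dimension is three. For analytic kernels, where the density is bounded below, the interfaces are smooth outside a set of codimension three, and in $\mathbb R^3$ their singularities are of ADE type. The Gaussian kernel realizes all the sign-changing forms, while generic densities have none.

We bounded the dimension of the junction set for $M\ge3$ but did not classify junctions. Our constants depend on the bandwidth, so we also do not describe how this picture passes into minimal surface theory as the bandwidth tends to zero.

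## Supplementary material

### A. Proof of Theorem 8

We build two interlocking, well-separated clusters whose contributions to the decision function cancel to high order at the origin. A small change of one cluster prescribes the Taylor polynomial there. We then add a faint background and prove that the resulting partition is globally optimal.

For a two-way partition, write $\chi=1_{W_1}-1_{W_2}$, and let $\operatorname{cut}$ be the integral of $k$ over $W_1\times W_2$.

**Lemma A.1.** *Let $k\le1$, and let $\chi$ be a two-way partition for a finite measure $\nu$. Put*

$$\tau=\operatorname{cut}\cdot(V_2^{-1}-V_1^{-1}),\qquad f=\int(\chi-\tau)\psi\,d\nu.$$

*Then $f_{12}=(V_1^{-1}+V_2^{-1})f$. If $\operatorname{Ncut}(\chi')\le\operatorname{Ncut}(\chi)$ and $S=\{\chi'\ne\chi\}$, then*

$$\int_S\chi f\,d\nu\le\nu(S)^2.\tag{3}$$

*Proof.* The first claim follows by substituting $d=\zeta_1+\zeta_2$ and $\|\mu_a\|^2=(V_a-\operatorname{cut})/V_a^2$.

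Let $\Gamma,\Gamma'$ be the two Ncut values. Put $V=\|d\|^2$, $\zeta=\int\chi\psi\,d\nu$ and $J(u)=\|u\|^2-\Gamma\langle u,d\rangle^2/V$. For $\zeta'=\int\chi'\psi\,d\nu$ we have $\|\zeta'\|^2=V-4\operatorname{cut}'$ and $\langle\zeta',d\rangle^2=V^2-4V_1'V_2'$. Hence

$$J(\zeta')=(1-\Gamma)V+\frac{4V_1'V_2'}V(\Gamma-\Gamma')\ge J(\zeta).$$

Now $\zeta'=\zeta-2u$ with $u=\int_S\chi\psi\,d\nu$, and $\tau=\Gamma\langle\zeta,d\rangle/V$. Expanding $J$ gives $0\le-4\langle f,u\rangle+4\|u\|^2$, which implies (3). □

Since $0$ is an isolated critical point, the Łojasiewicz inequality gives an integer $q\ge1$ with $|\nabla F(x)|\ge c|x|^q$ near $0$. Fix $N\ge2q+1$. If the Milnor number of $F$ is finite, take $N$ larger than it as well. In that case, Tougeron's theorem (1968) says that any analytic germ with the same $N$-jet becomes $F$ after an analytic change of coordinates. Let $F_N$ be the Taylor polynomial of $F$ of degree $N$.

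The next lemma is a uniform version of the vector field argument of Kuo (1969).

**Lemma A.2.** *Let $g$ range over a bounded subset of $C^{N+1}$ of the unit ball, and suppose that each $g$ has the same $N$-jet as $F$ at $0$. Then $g$ has type $F$ at $0$. There are $r,C>0$, independent of $g$, such that $g$ has no critical point with $0<|x|\le r$, and $|\{|x|\le r:|g(x)|\le t\}|\le Ct$.*

*Proof.* Put $e=g-F$ and $F_s=F+se$ for $s\in[0,1]$. Uniformly near $0$, we have $|\nabla^ie|\le C|x|^{N+1-i}$ for $i\le2$, and hence $|\nabla F_s|\ge c|x|^q$. The field $v_s=-e\nabla F_s/|\nabla F_s|^2$ satisfies

$$|v_s|\le C|x|^{N+1-q},\qquad|\nabla v_s|\le C|x|^{N+1-2q}.$$

It therefore extends by $v_s(0)=0$ to a $C^1$ field. Its time-one flow $\Phi$ fixes $0$ and is uniformly bi-Lipschitz on a fixed neighborhood. Since $F_s$ is constant along the flow, $g\circ\Phi=F$. The volume bound follows from the thinness of $F$. □

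**Step 1: two interlocking sets.** On the unit sphere of $\mathbb R^3\subset\mathbb R^m$, consider the meridians with longitudes $\pi j/(N+1)$, $0\le j<2N+2$. Let $\gamma_+$ be the union of the even meridians over latitudes $[-\pi/4,\pi/2]$. Let $\gamma_-$ be the union of the odd ones over latitudes $[-\pi/2,\pi/4]$. These sets are compact, connected and disjoint. The configuration is suggested by spherical harmonics with two nodal domains (Lewy, 1977).

We claim that there are finite measures $\omega_\pm$ on $\gamma_\pm$, each dominating arc length, such that

$$\int Q\,d\omega_+=\int Q\,d\omega_-\qquad\text{for all polynomials $Q$ of degree at most }N.\tag{4}$$

Suppose that such a polynomial is nonnegative on $\gamma_+$ and nonpositive on $\gamma_-$. On each parallel of latitude in $[-\pi/4,\pi/4]$, it is a trigonometric polynomial of degree at most $N$. Its alternating sum over the $2N+2$ meridians is therefore zero. All terms of that sum are nonnegative, so all vanish. By analyticity along the meridians, $Q=0$ on $\gamma_+\cup\gamma_-$.

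Let $\mathcal Q$ be the finite-dimensional space of restrictions of these polynomials to $\gamma_+\cup\gamma_-$. The functionals $Q\mapsto\int Q\,d(\omega_+-\omega_-)$, with $\omega_\pm\ge0$, form a convex cone in $\mathcal Q^*$. We have just shown that it lies in no closed half-space through $0$, so it is all of $\mathcal Q^*$. Choose an element of the cone that cancels the difference of the two arc-length measures, and add those measures to it. This proves (4).

**Step 2: prescribing the jet.** Below, $c$ and $C$ do not depend on the large parameter $R$, while $c_R$ and $C_R$ may. Choose a smooth $\beta\ge0$, supported in the unit ball and equal to one on the ball of radius $1/2$. Define

$$\theta_\pm(y)=e^{(|y|^2-R^2)/2}\int\beta(y-Ru)\,\omega_\pm(du).$$

These functions are supported in the closed $1$-neighborhoods $T_\pm$ of $R\gamma_\pm$, which are at distance at least $cR$ from each other. They are at most $e^{CR}$, and at least $e^{-CR}$ on the $1/4$-neighborhoods of $R\gamma_\pm$. By (4),

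$$K(\theta_+-\theta_-)(x)=e^{-(|x|^2+R^2)/2}\int e^{\langle x,y\rangle}\beta(y)\,dy\int e^{R\langle x,u\rangle}\,d(\omega_+-\omega_-)(u)$$

has zero $N$-jet at $0$.

Choose a nonzero smooth $\beta_0\ge0$ supported in the $1/4$-neighborhood of $R\gamma_+$. For a polynomial $Q$, put $\Lambda Q(y)=e^{|y|^2/2}Q(-\partial)\beta_0(y)$. Integration by parts gives

$$K\Lambda Q=QE,\qquad E:=K\Lambda1>0.$$

Set $Q_0=\delta F_N+s|x|^{2N}$ and $f_*=K(\theta_+-\theta_-)+Q_0E$. Take $\delta>0$ and $s$ so small that $|\Lambda Q_0|\le\theta_+/4$. Changing $s$ adds a constant to $f_*/(E|x|^{2N})$. By Sard's theorem we can therefore choose $s$ so that $f_*$ has no critical zero outside the origin. The function $f_*/(\delta E)$ has the same $N$-jet as $F$.

**Step 3: adding a background.** Let $\mathcal B$ be the closed ball of radius $2R$, and let $\eta>0$. Consider pairs $(\chi,\tau)$ with $\chi:\mathcal B\to[-1,1]$ measurable and $|\tau|\le1/2$. Given such a pair, let $Q$ be the Taylor polynomial of degree $N$ at $0$ of $K((\chi-\tau)1_{\mathcal B})/E$. Define

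$$\tilde\theta_+=\theta_++\Lambda(Q_0-\eta Q),\qquad p=\frac{\tilde\theta_+}{1-\tau}+\frac{\theta_-}{1+\tau}+\eta\quad\text{on }\mathcal B,$$

$$f=K\big(\tilde\theta_+-\theta_-+\eta(\chi-\tau)1_{\mathcal B}\big).$$

Then $f/(\delta E)$ still has the same $N$-jet as $F$. As $\eta\downarrow0$, $f\to f_*$ smoothly on compact sets, uniformly in $(\chi,\tau)$.

Take $R$ large and then $\eta$ small. Then $\theta_+/2\le\tilde\theta_+\le2\theta_+$, so $p$ is smooth and positive. Moreover, the following hold with constants independent of $\eta$, $\chi$ and $\tau$.

**(a)** The origin is the only critical zero of $f$ in $\mathcal B$, and $|\{|f|\le t\}\cap\mathcal B|\le C_Rt$. Near $0$ this is Lemma A.2. The rest of $\mathcal B$ is covered by finitely many cubes on which either $|f_*|$ or some $|\partial_if_*|$ is bounded below. The same then holds for $f$, and Fubini's theorem gives the bound.

**(b)** On $T_\pm$ we have $\pm f\ge e^{-CR}$. Indeed, each point of $T_\pm$ is at bounded distance from mass at least $e^{-CR}$ of its own cluster. The other cluster contributes at most $e^{-cR^2}$, and the background at most $C_R\eta$. Likewise, the degree function of $p\,dx$ is at least $e^{-CR}$ on $T_\pm$, and at least $c_R$ on $\mathcal B$.

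**(c)** Under $p\,dx$, the partition $\operatorname{sign}f$ has volumes between $e^{-CR}$ and $e^{CR}$. Its cut and its Ncut are at most $e^{-cR^2}$. This follows from (b) and the separation of $T_+$ and $T_-$.

Map $(\chi,\tau)$ to $(\operatorname{sign}f,\ \operatorname{cut}\cdot(V_2^{-1}-V_1^{-1}))$, using the quantities in (c). By (c), this maps the set of pairs into itself. That set is convex, and it is compact and metrizable when $\chi$ carries the weak $L^2$ topology. Convergence of pairs implies uniform convergence of $f$ and $p$. By (a), it also implies almost-everywhere convergence of $\operatorname{sign}f$. So the map is continuous, and the Schauder–Tychonoff theorem gives a fixed point.

At the fixed point, $\chi=\pm1$ on $T_\pm$, and therefore

$$f=K((\chi-\tau)p1_{\mathcal B}),\qquad\chi=\operatorname{sign}f.$$

Thus $f$ is the function of Lemma A.1 for its own sign partition.

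**Step 4: global optimality.** Let $\nu$ be the product of $p\,dx$ with the uniform probability measure on the unit ball of $\mathbb R^l$. Passing to the product multiplies the cut and the volumes of $\chi$ by a common factor in $[e^{-2},1]$. It leaves $\tau$ unchanged, and multiplies $f$ and $d$ by a function $\kappa(x')\in[e^{-2},1]$. So the estimates in (a)–(c) persist. Write $\nu=\nu_++\nu_-+\eta\lambda$, according to the three terms of $p$.

Let $\chi'$ be any partition with $\operatorname{Ncut}(\chi')\le\operatorname{Ncut}(\chi)$. By (c), $\operatorname{cut}'\le e^{-cR^2}$. For $y\in R\gamma_+$, the set $\{(x,x'):|x-y|\le1/4\}$ has $\nu_+$-mass at least $e^{-CR}$. Give $y$ a label that $\chi'$ takes on at least half of this mass.

If two points at distance at most one received different labels, then $\operatorname{cut}'\ge e^{-CR}$, which is impossible for large $R$. By connectedness, all points of $R\gamma_+$ receive the same label $s_+$. Every point in the support of $\nu_+$ is at bounded distance from one of these sets, so

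$$\nu_+(\chi'\ne s_+)\le e^{CR}\operatorname{cut}'\le e^{-cR^2}.$$

The same argument gives a label $s_-$ for $\nu_-$.

Suppose that $s_+=s_-$. Put $S=\{\chi'\ne s_+\}$ and $\alpha=(\nu_++\nu_-)(S)\le e^{-cR^2}$. Then

$$\iint_{S\times S}k\,d\nu\,d\nu\le2\alpha^2+2\eta^2\lambda(S)^2,\qquad\operatorname{vol}(S)\ge e^{-CR}\alpha+c_R\eta\lambda(S).$$

For large $R$ and small $\eta$, the double integral is at most $\operatorname{vol}(S)/2$. This gives $\operatorname{Ncut}(\chi')\ge1/2$, a contradiction.

After exchanging labels we may thus assume $s_\pm=\pm1$. Now put $S=\{\chi'\ne\chi\}$, so that again $\alpha=(\nu_++\nu_-)(S)\le e^{-cR^2}$. By (a), $|f|\ge c_R\lambda(S)$ on at least half of the $\lambda$-measure of $S$. Together with (b) and (3), this yields

$$e^{-CR}\alpha+c_R\eta\lambda(S)^2\le\int_S|f|\kappa\,d\nu\le2\alpha^2+2\eta^2\lambda(S)^2.$$

For large $R$ and small $\eta$, this forces $\alpha=\lambda(S)=0$. Hence $\chi$ is the unique optimal partition.

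Normalize $\nu$ to a probability measure. The remaining claims follow from (a), Lemmas A.1 and A.2, and Tougeron's theorem. □

### B. Proof of Theorem 10

If functions $p_n$ that are not good converge uniformly to $p>0$, then Lemma 4 and the compactness of $\mathcal X$ produce a critical zero for $p$. This proves openness.

For the second claim, we show that optimal moment vectors locally form a Lipschitz graph over a subset of a finite-dimensional space. We then show that those with a critical zero project to a null set. Throughout we use the unnormalized measures $p\,dx|_\Omega$.

**Step 1: localization.** The formulas $d=\sum_a\zeta_a$, $V_a=\langle\zeta_a,d\rangle$ and $\mu_a=\zeta_a/V_a$ express each $f_{ab}$ as a smooth $\mathcal H$-valued function of $\boldsymbol\zeta$ alone.

Fix $p$ and one of its optimal moment vectors. Choose small open balls $B_a$ with closures in $U_a\cap\Omega$. Choose a closed ball $\mathcal Z\subset\mathcal H^M$ about the moment vector, so small that on $\mathcal Z$:

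- the ball $B_a$ remains in the cell $U_a$;
- the quantities $V_a$, $\|\mu_a-\mu_b\|$ and $\min_{\mathcal X}d$ are bounded away from zero;
- the derivatives of the maps $\boldsymbol\zeta\mapsto f_{ab}$ are bounded.

Let $\mathcal N$ be the set of continuous $p'$ with $p/2\le p'\le2p$. Constants below depend on $p$ and $\mathcal Z$, but not on the small number $\varepsilon>0$.

An element of $\mathcal H$ orthogonal to $KC_c^\infty(B_a)$ vanishes on $B_a$, and hence on $O$ by analyticity. So this subspace is dense. Since $\psi(\mathcal X)$ is compact, there is a finite-dimensional $\Xi_a\subset C_c^\infty(B_a)$, on which $K$ is injective, such that every point of $\psi(\mathcal X)$ is within $\varepsilon$ of $K\Xi_a$.

Put $\Xi_*=\bigoplus_a\Xi_a$ and $\mathcal E=\prod_aK\Xi_a$. The map $\mathbf K\xi=(K\xi_a)_a$ is an isomorphism from $\Xi_*$ to $\mathcal E$. Let $\Pi$ be the orthogonal projection of $\mathcal H^M$ onto $\mathcal E$.

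**Step 2: a Lipschitz graph.** Fix a coset of $\Xi_*$. Let $p'$ and $p''=p'+\xi$ be elements of $\mathcal N$ in this coset, with optimal moment vectors $\boldsymbol\zeta',\boldsymbol\zeta''\in\mathcal Z$. Then

$$\zeta_a''-\zeta_a'=K\xi_a+\int_\Omega(1_{U_a''}-1_{U_a'})\,\psi\,p'\,dx.$$

A point of $U_a'\setminus U_a''$ in $\mathcal X$ satisfies $f_{ab}'\le C\|\boldsymbol\zeta''-\boldsymbol\zeta'\|$ for some $b\ne a$. By Proposition 2, the total $p'$-mass of points that change cell is at most $C\|\boldsymbol\zeta''-\boldsymbol\zeta'\|$. Consequently,

$$\|\mathbf K\xi\|\le C\|\boldsymbol\zeta''-\boldsymbol\zeta'\|,\qquad\|(I-\Pi)(\boldsymbol\zeta''-\boldsymbol\zeta')\|\le C\varepsilon\|\boldsymbol\zeta''-\boldsymbol\zeta'\|.\tag{5}$$

Once $C\varepsilon\le1/2$, both the moment vector and the density are Lipschitz functions of $\Pi\boldsymbol\zeta$.

**Step 3: critical zeros occupy a null set.** Fix $a\ne b$. Let $Y\subset\mathcal E$ consist of the projections of those moment vectors in Step 2 for which $f_{ab}$ has a critical zero in $\mathcal X$. This set is compact by Lemma 4. Suppose that it has positive measure. Let $\Pi\boldsymbol\zeta$ be a Lebesgue density point of $Y$, and write $f=f_{ab}$ for its decision function.

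Define $\mathbf v\in\mathcal H^M$ by $v_a=-\mu_a$ and $v_b=\mu_a$, with all other entries zero. Along $\boldsymbol\zeta+s\mathbf v$, the elements $d$ and $\mu_a$ stay fixed, while $\mu_b$ becomes $(V_b\mu_b+s\mu_a)/(V_b+s)$. The derivative of $f_{ab}$ in this direction is therefore

$$-\frac{f+\|\mu_a-\mu_b\|^2d}{V_b}.\tag{6}$$

Also $\|(I-\Pi)\mathbf v\|\le C\varepsilon$, because $\mu_a$ is an integral of $\psi$ against a measure of bounded mass.

At a density point, $Y$ contains points $\Pi\boldsymbol\zeta_s=\Pi\boldsymbol\zeta+s\Pi\mathbf v+o(s)$ as $s\downarrow0$. By (5),

$$\|\boldsymbol\zeta_s-\boldsymbol\zeta-s\mathbf v\|\le C\varepsilon s+o(s).$$

Let $x_s\in\mathcal X$ be a critical zero of the decision function $f_s$ of $\boldsymbol\zeta_s$. Since $\|f_s-f\|\le Cs$, both $|f(x_s)|$ and $|\nabla f(x_s)|$ are at most $Cs$. Evaluating $f_s-f$ at $x_s$ with (6) gives

$$f(x_s)\ge s\left\{\frac{\|\mu_a-\mu_b\|^2d(x_s)}{V_b}-C\varepsilon-o(1)\right\}\ge cs,$$

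provided that $\varepsilon$ was chosen small enough. Thus $0<f(x_s)\to0$ and $|\nabla f(x_s)|\le Cf(x_s)$.

The Łojasiewicz gradient inequality states that near any zero of an analytic function, $|\nabla f|\ge c|f|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$. Applying it at an accumulation point of $(x_s)$ gives a contradiction. Hence $Y$ is null.

**Step 4: conclusion.** Lipschitz maps between spaces of the same finite dimension preserve null sets. So the set of $p'\in\mathcal N$ that have an optimal moment vector in $\mathcal Z$ with a critical zero meets every coset of $\Xi_*$ in a null set. This set is closed, by Lemma 4.

The optimal moment vectors of $p$ form a compact set. Cover it by the interiors of finitely many balls $\mathcal Z$, and let $\Xi$ be the sum of the corresponding spaces $\Xi_*$. By Lemma 4, these balls contain all optimal moment vectors of $p+\xi$ when $\xi\in\Xi$ is small. Fubini's theorem, applied once for each ball, shows that $p+\xi$ is good for almost every such $\xi$. □
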